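\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\T}{\widetilde{\mathcal{T}}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\pic}{\widetilde{\pi}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\eF}{\epsilon_{\F}}
\newcommand{\eP}{\epsilon_{\Pi}}
\newcommand{\ez}{\epsilon_{\zeta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Near-Optimal Batch Reinforcement Learning\\ Without a Small Policy Class}
\author{Claude}
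\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When batch data cover only part of an environment, a natural goal for reinforcement learning (RL) is to match the best policy that they cover. Liu, Swaminathan, Agarwal and Brunskill gave such a guarantee with general function approximation, using an estimate of the data density. Later work removed the density estimate but still pays for the size of a policy class. To compete with an arbitrary covered policy, that class has to grow with the target accuracy, and the best rate we know of for a general value class $\F$ is $n^{-1/4}$. We give an algorithm whose error against every policy with coverage coefficient $C$ is $\widetilde O\big(\frac{\Vmax}{1-\gamma}\sqrt{C\ln|\F|/n}\big)$, under the Bellman completeness condition used for the $n^{-1/4}$ rate. The bound depends on neither the size of a policy class nor the number of actions. The algorithm needs no density estimate, no class of density ratios and no knowledge of $C$. It builds importance weights pointwise from debiased Bellman regressions and then reads a policy off the weights. A lower bound shows that the joint dependence on $n$, $C$, the horizon and the size of the function classes is optimal up to logarithmic factors.
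\end{abstract}

\section{Introduction}
A batch RL algorithm must choose a policy from data that it did not collect. Classical analyses of approximate value and policy iteration assume \emph{concentrability}: the data distribution $\mu$ dominates the state-action distribution of every policy \cite{munos,antos,chen}. Logged data seldom have this property, and they often fail to cover even an optimal policy. One can still ask for a policy that is as good as the best covered one, whichever that is.

Liu et al.~\cite{liu} met this goal by discarding Bellman backups from pairs whose estimated density is below a threshold $b$. Their Theorem~1 assumes that all reachable densities are at most $U$, that the density estimate is accurate, and that a value class $\F$ and a policy class $\Pi$ satisfy two completeness conditions. With $C=U/b$, its statistical error is of order
\begin{equation}\label{eq:liu}
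\frac{C\Vmax}{(1-\gamma)^3}\sqrt{\frac{\ln(|\F||\Pi|/\delta)}{n}}
\end{equation}
against every covered policy, whether or not it lies in $\Pi$.

Xie et al.~\cite{xie} removed the density assumptions and reduced the prefactor to $\sqrt C\Vmax/(1-\gamma)$, but only against comparators \emph{in} $\Pi$, and still at the price of $\ln|\Pi|$. For arbitrary comparators they run $K$ steps of soft policy iteration. The policies that can arise form a class of log-size about $K\ln|\F|$, and the resulting rate is $n^{-1/5}$. Nguyen-Tang and Arora \cite{nta} sharpened the analysis in the episodic setting. In our notation their bound for a finite class $\F$ is of order
\begin{equation}\label{eq:nta}
\frac{\Vmax}{1-\gamma}\min_K\bigg\{\sqrt{\frac{CK\ln|\F|}{n}}+\sqrt{\frac{\ln|\A|}{K}}\bigg\}
\asymp\frac{\Vmax}{1-\gamma}\bigg(\frac{C\ln|\F|\,\ln|\A|}{n}\bigg)^{1/4}.
\end{equation}
The rate $n^{-1/2}$ is available when sums of functions in $\F$ form a small class, as with known linear features \cite{zanette}, or when a class of models is given \cite{uehara}. To our knowledge \eqref{eq:nta} has not been improved for general value classes.

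\textbf{Our contributions.} We give an algorithm with error
\[
\widetilde O\bigg(\frac{\Vmax}{1-\gamma}\sqrt{\frac{C\ln|\F|}{n}}\bigg)
\]
against all covered policies at once, including history-dependent ones (Theorem~\ref{thm:main}). Here $C$ need only bound the second moment of the comparator's density ratio. Under the completeness condition behind \eqref{eq:nta}, this lowers the sample complexity for error $\epsilon\Vmax$ from order $(1-\gamma)^{-4}\epsilon^{-4}$ to order $(1-\gamma)^{-2}\epsilon^{-2}$ and removes the dependence on $|\A|$. Theorem~\ref{thm:lower} gives a lower bound that matches up to logarithmic factors.

Relative to \eqref{eq:liu}, we gain a factor $\sqrt C/(1-\gamma)^2$ up to logarithms, remove $\ln|\Pi|$, and drop both density assumptions. We ask for more in two places. Like \cite{xie,nta}, we use the initial state distribution. We also need greedy policies for mixtures of value functions, where \cite{liu} needs them for single functions. Proposition~\ref{prop:mix} shows that without the density filter, the single-function condition is insufficient for any algorithm.

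\section{Problem Setting}
Consider a Markov decision process (MDP) with a measurable state space $\Sc$, a finite action set $\A$, transition kernel $P$, mean reward $r(s,a)$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. Rewards lie in $[0,\Vmax]$, and so does the expected discounted return of every policy from every state-action pair. Write $v^\pi$ for the expected return from $\rho$, and
\[
\eta^\pi(\cdot)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[(s_h,a_h)\in\cdot\mid\pi]
\]
for the discounted occupancy. Comparators, written $\pic$, may depend on the history. Other policies are stationary. All functions and selections are taken to be measurable.

The learner has $n$ i.i.d.\ transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, where $\mu$ is unknown, and it can sample from $\rho$. Unmarked norms and inner products are those of $L^2(\mu)$. The learner is given a finite value class $\F\subset(\Sc\times\A\to[0,\Vmax])$ and a finite regression class $\G\subset(\Sc\times\A\to[0,2\Vmax])$. The main case is $\G=\F$. There is also a set of policies $\Pi$, which may be infinite. We write $\conv\F$ and $\conv\Pi$ for the sets of finite convex combinations, with policies mixed state by state.

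To include the setting of \cite{liu}, we allow a filter $\zeta:\Sc\times\A\to\{0,1\}$ that is fixed independently of the data. Define
\[
V^\pi_f(s)=\sum_a\pi(a|s)\zeta(s,a)f(s,a),\qquad V^\star_f(s)=\max_a\zeta(s,a)f(s,a),
\]
and $\T^\pi f=r+\gamma PV_f^\pi$, where $(PV)(s,a)=\E[V(s')\mid s,a]$. Likewise $\T^\star f=r+\gamma PV_f^\star$. Our results do not need a filter. With $\zeta\equiv1$ these are the usual Bellman operators.

\section{Challenges for Existing Algorithms}\label{sec:challenges}
\paragraph{A fixed policy class must be large.} One might try to apply the $n^{-1/2}$ bound of \cite{xie} to a well-chosen small $\Pi$. A contextual bandit shows why this fails. Let $\gamma=0$, let $\rho$ be uniform on $\Sc=\{1,\dots,K\}$, and let $\A=\{\pm1\}$. Let $\F$ consist of the $2K$ functions
\[
f_{k,j}(s,a)=1-\one\{s=k,\ a\ne j\}.
\]
The behavior policy plays $\chi_s$ in state $s$, and the reward is $f_{k,\chi_k}$ for an unknown $k$. Every observed reward is $1$, so the behavior policy has value $1$ and the data say nothing about $k$. The worst-case value of a policy $\pi$ is therefore $1-\max_k\pi(-\chi_k|k)/K$. This exceeds $1-1/(2K)$ for at most one $\chi\in\{\pm1\}^K$. A class that contains a certifiably good policy for every $\chi$ thus has at least $2^K$ members. For $K\approx n^{1/3}$, either this approximation error or $\sqrt{\ln|\Pi|/n}$ is at least of order $n^{-1/3}$, although $\ln|\F|=O(\ln n)$.

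\paragraph{Greedy policies for single functions are not enough.} Liu et al.\ assume that $\F$ is complete under the policies in $\Pi$ and that $\Pi$ contains a greedy policy for each $f\in\F$. Their filter identifies the actions that are safe to take. Without it, the only safe action may be one that is chosen by a mixture of value functions and by no policy in $\Pi$.

\begin{proposition}\label{prop:mix}
Let $\zeta\equiv1$ and $\Vmax=1$. For every $n$ and $\gamma\in(0,1)$ there are classes with $|\F|=4$ and $|\Pi|=2$, distributions $\rho,\mu$, and a family of MDPs with the following properties. The class $\Pi$ contains a greedy policy for each $f\in\F$. In each MDP, $\T^\pi f\in\F$ for all $(\pi,f)\in\Pi\times\F$, and some optimal policy $\pic$ has $d\eta^{\pic}/d\mu\le6$. Yet every algorithm has $\E[v^{\pic}-v^{\pih}]\ge\gamma/8$ on some member of the family.
\end{proposition}

The construction, in Appendix~\ref{app:lower}, adapts that of Liu, Snyder and Wei \cite{lsw}, who prove an analogous statement for the optimality operator.

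\section{Residual Weighted Algorithms}\label{sec:alg}
In this section and in the proofs, rewards and functions are rescaled so that $\Vmax=1$. The algorithm uses a policy improvement map that assigns to each $f\in\conv\F$ a nearly greedy policy $\pi_f\in\conv\Pi$, given as an explicit mixture. The simplest choice is the exact greedy policy.

For a weight function $w:\Sc\times\A\to[0,\infty)$, consider the usual Lagrangian and its minimum:
\[
\Lc(w,\pi,f)=(1-\gamma)\E_\rho V^\pi_f+\langle w,\T^\pi f-f\rangle,
\qquad \Gamma(w)=\min_{f\in\conv\F}\Lc(w,\star,f).
\]
If $w$ is the density ratio of a policy $\pic$ that stays inside the filter, then $\Gamma(w)\ge(1-\gamma)v^{\pic}$. Conversely, we will turn any $w\ge0$ of moderate norm into a policy of value nearly $\Gamma(w)/(1-\gamma)$ or more. We therefore first find a weight with large $\Gamma(w)$ and then extract a policy.

Both stages take a scale $\lambda\in(0,1]$ and run exponential weights over $\F$ with rate $\theta=\lambda/400$, starting from the uniform distribution $p_1$. In round $t$, put $f_t=\sum_fp_t(f)f$ and $\pi_t=\pi_{f_t}$. A \emph{critic step with weight $w_t$} reads one unused transition $(s,a,r,s')$, draws $s_0\sim\rho$, and sets
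\begin{gather*}
\ell_t(f)=(1-\gamma)V_f^{\pi_t}(s_0)+w_t(s,a)\big(r+\gamma V_f^{\pi_t}(s')-f(s,a)\big),\\
z_t=1+2w_t(s,a),\qquad p_{t+1}(f)\propto p_t(f)e^{-\theta\ell_t(f)}.
\end{gather*}
Each policy is fixed before the data used to evaluate it are read, so no union bound over policies is needed.

\begin{algorithm}[ht]
\caption{Weight ascent}\label{alg:w}
\begin{algorithmic}[1]
\State \textbf{Input:} a block of data, $\lambda$, and $T=2^L$. Set $w_1\equiv0$.
\For{$t=1,\dots,T$}
\State Independently draw $f\sim p_t$, a component $\pi\in\Pi$ of the mixture $\pi_t$, and a level $J$,
\Statex \hspace{3em} where $\Pr[J=j]=2^{-j}$ for $1\le j\le L$ and $\Pr[J=0]=2^{-L}$.
\State Read $2^J$ unused transitions.
\State Let $g_j\in\G$ be the least-squares fit of $r+\gamma V_f^\pi(s')$ on the first $2^j$ of them.
\State $\widehat e_t\gets g_0+2^J(g_J-g_{J-1})-f_t$, omitting the middle term if $J=0$.
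\State Take a critic step with weight $w_t$.
\State $w_{t+1}\gets w_t+(\widehat e_t-\lambda w_t)/(\lambda T)$, clipped pointwise to $[0,1/\lambda]$.
\EndFor
\State \textbf{Output:} $\bar w=\frac1T\sum_{t\le T}w_t$, or $\bar w\equiv0$ if the block ran out.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:w} moves the weight along an estimate of the Bellman residual $e_t=\T^{\pi_t}f_t-f_t$. The weight is not restricted to any class. It is evaluated at a point by replaying the updates. Accuracy $\epsilon$ calls for about $\epsilon^{-2}$ rounds, and an accurate regression in each round would cost $\epsilon^{-2}$ samples, which leads back to $n^{-1/4}$. However, gradient ascent needs only a small \emph{bias}. The multilevel Monte Carlo estimator \cite{giles,blanchet,asi} used for $\widehat e_t$ has the bias of a regression on $T$ samples and reads at most $L+1$ samples on average.

\begin{algorithm}[ht]
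\caption{Policy extraction}\label{alg:pi}
\begin{algorithmic}[1]
\State \textbf{Input:} $m$ transitions, $\lambda$, a weight $w$ with values in $[0,1/\lambda]$, and numbers $\iota,\eF$.
\State Starting from uniform $p_1$, take $m$ critic steps with $w_t=w$.
\State \textbf{Output:} the policy $\bar\pi=\frac1m\sum_{t\le m}\pi_t$ and the score
\[
S=\min_{f\in\F}\frac1m\sum_{t\le m}\big(\ell_t(f)-5\theta z_t^2\big)-\frac1\theta\Big(\frac\iota m+\eF\Big).
\]
\end{algorithmic}
\end{algorithm}

The policies of Algorithm~\ref{alg:w} cannot simply be averaged, because $w_t$ and $\pi_t$ vary together. Once $w$ is frozen, $\Lc$ is affine in the policy and averaging is valid. This is the purpose of Algorithm~\ref{alg:pi}.

The full method, \emph{Residual Weight Ascent} (RWA), takes a confidence level $\delta$ and the completeness error bound $\eF$ defined below.
\begin{enumerate}
\item Let $m=\lfloor n/2\rfloor$ and $B=\lceil\log_2(2/\delta)\rceil$. Cut the first $m$ transitions into $B$ blocks of size $\lfloor m/B\rfloor$. Let $L$ be the largest positive integer with $10(L+2)2^L\le\lfloor m/B\rfloor$. If there is none, return any policy.
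\item For each block and each $\lambda\in\{1,\frac12,\dots,2^{-L}\}$, run Algorithm~\ref{alg:w}. Pass its output to Algorithm~\ref{alg:pi} with the same $\lambda$, the last $m$ transitions, and $\iota=\ln(4B(L+1)|\F|/\delta)$.
\item Return the policy $\pih$ with the highest score.
\end{enumerate}
With exact greedy policies, the running time is polynomial in $n$, $|\F|$, $|\G|$ and $|\A|$.

\section{Analysis}
We state the guarantees here and prove them in the appendices.

\subsection{Main results for RWA}
\begin{assumption}[Completeness]\label{a:comp}
For all $\pi\in\Pi$ and $f\in\F$, $\min_{g\in\G}\|g-\T^\pi f\|^2\le\eF$.
\end{assumption}
\begin{assumption}[Greedy policies for mixtures]\label{a:greedy}
For all $f\in\conv\F$, the policy $\pi_f\in\conv\Pi$ satisfies $V_f^\star-V_f^{\pi_f}\le\eP$ at every state.
\end{assumption}
\begin{assumption}[Realizability in the convex hull]\label{a:real}
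For every $\pi\in\conv\Pi$ there is $q\in\conv\F$ with $\|q-\T^\pi q\|^2\le\eF$ and $(1-\gamma)(\E_\rho V_q^\pi-v^\pi)\le\epsilon_R$, where $\epsilon_R\ge0$.
\end{assumption}

For $\G=\F$, Assumption~\ref{a:comp} is Assumption~3 of \cite{liu}. Assumption~\ref{a:greedy} strengthens their Assumption~4, which concerns single functions and measures the error in $L^1(\mu)$. It holds with $\eP=0$ if $\Pi$ contains the greedy policies of $\conv\F$, and with arbitrarily small $\eP$ for the softmax policies of \cite{nta}. Assumption~\ref{a:real} is not an extra hypothesis in any corollary below, since Appendix~\ref{app:just} derives it from completeness.

\begin{definition}[Covered policies]\label{def:cov}
For $C\ge1$ and $\ez\ge0$, let $\Pi^{all}(C,\ez)$ be the set of all history-dependent policies $\pic$ for which there is a set $Z\subseteq\{\zeta=1\}$ with two properties: $\eta^{\pic}(Z^c)\le\ez$, and the restriction of $\eta^{\pic}$ to $Z$ has a density with respect to $\mu$ whose squared $L^2(\mu)$ norm is at most $C$.
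\end{definition}

The learner does not know $Z$. The second property holds in particular if $d\eta^{\pic}/d\mu\le C$ on $Z$. For $n\ge2$ and $\delta\in(0,1)$, put
\[
\epsilon_n=\ln n\,\sqrt{\frac{\ln(2|\F||\G|)\,\ln(2/\delta)}{n}}.
\]
The letter $c$ denotes positive absolute constants that may change from line to line.

\begin{theorem}[Comparison with every covered policy]\label{thm:main}
Under Assumptions~\ref{a:comp}--\ref{a:real}, with probability at least $1-\delta$ the output of RWA satisfies
\[
v^{\pic}-v^{\pih}\le\frac{c\sqrt C\,\big(\Vmax\epsilon_n+\sqrt{\eF}+\eP\big)}{1-\gamma}+\frac{\epsilon_R+\Vmax\ez}{1-\gamma}
\]
simultaneously for all $C\ge1$, $\ez\ge0$ and $\pic\in\Pi^{all}(C,\ez)$.
\end{theorem}

\noindent\emph{Proof sketch.} Stop the comparator when it leaves $Z$, and let $u$ be the density ratio of the stopped process. Then $\Gamma(u)\ge(1-\gamma)v^{\pic}-\Vmax\ez$. Gradient ascent competes with $u(s,a)$ at each pair separately. Its regret, integrated over $\mu$, therefore depends on $u$ only through $\|u\|$. Together with the regret bound for the critic, this shows that $\Gamma(\bar w)$ is not much below $\Gamma(u)$ for some block and scale. The score of Algorithm~\ref{alg:pi} is then nearly $\Gamma(\bar w)$ or more for that run. In every run the score is at most $(1-\gamma)v^{\bar\pi}+\epsilon_R$, so it is safe to select the highest one. The full proof is in Appendix~\ref{app:main}. \qed

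\medskip
Our first corollary uses the discounted form of the closure assumption of \cite{nta}. Let $\Pi_{\rm soft}$ be the set of policies $\pi(a|s)\propto\exp(\alpha\sum_{i=1}^kf^{(i)}(s,a))$ with $k\ge0$, $\alpha\in[0,1]$ and $f^{(i)}\in\F$.

\begin{corollary}[No filter and no density estimate]\label{cor:soft}
Let $\zeta\equiv1$ and $\G=\F$. Let $\Pi$ be $\Pi_{\rm soft}$, or any set containing a greedy policy for each member of $\conv\F$. Suppose $\min_{g\in\F}\|g-\T^\pi f\|_\infty\le\epsilon_\infty$ for all $\pi\in\Pi$ and $f\in\F$. Then RWA, with $\eF=\epsilon_\infty^2$ and the map $\pi_f$ specified in the proof, satisfies with probability at least $1-\delta$
\[
v^{\pic}-v^{\pih}\le\frac{c\sqrt C\,(\Vmax\epsilon_n+\epsilon_\infty)+\Vmax\ez}{1-\gamma}
\qquad\text{for all }C,\ \ez\text{ and }\pic\in\Pi^{all}(C,\ez).
\]
\end{corollary}

This replaces the fourth root in \eqref{eq:nta} by a square root. It also gives safe policy improvement. If $\mu$ is the occupancy of a behavior policy, the bound applies to that policy with $C=1$ and $\ez=0$. The behavior policy need not be Markov or belong to a known class.

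\begin{corollary}[The filtered setting of \cite{liu}]\label{cor:liu}
Let $\zeta=\one\{\widehat\mu\ge b\}$, where $\widehat\mu$ is a fixed density with $\|\widehat\mu-\mu\|_{\rm TV}\le\epsilon_\mu$. Suppose that the occupancy of every policy has density at most $U$, and let $C=U/b\ge1$. Under Assumptions~\ref{a:comp} and~\ref{a:greedy} with $\G=\F$, with probability at least $1-\delta$, every $\pic$ with $\eta^{\pic}(\zeta=0)\le\ez$ satisfies
\[
v^{\pic}-v^{\pih}\le\frac{c\sqrt C\,(\Vmax\epsilon_n+\sqrt{\eF}+\eP)+4C\Vmax\epsilon_\mu+\Vmax\ez}{1-\gamma}.
\]
\end{corollary}

In Theorem~1 of \cite{liu}, the sampling error, $\sqrt{\eF}$ and $\epsilon_\mu$ are each multiplied by $C/(1-\gamma)^3$, and the policy error by $C/(1-\gamma)^2$.

A typical class that is not closed under sums is a union of linear classes with different features.

\begin{corollary}[Low-rank MDPs with unknown features]\label{cor:lowrank}
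Let $\zeta\equiv1$, let rewards lie in $[0,(1-\gamma)\Vmax]$, and let $\Phi$ be a finite set of maps $\Sc\times\A\to\mathbb R^d$. Suppose that for some $\phi\in\Phi$, the function $r+\gamma PV$ is linear in $\phi$ for every bounded $V$. Then RWA, with a class $\F=\G$ built from $\Phi$, satisfies with probability at least $1-\delta$, for all $C$ and $\pic\in\Pi^{all}(C,0)$,
\[
v^{\pic}-v^{\pih}\le\frac{c\,\Vmax\ln n}{1-\gamma}\sqrt{\frac{C\,(d\ln n+\ln|\Phi|)\ln(2/\delta)}{n}}.
\]
\end{corollary}

\subsection{A matching lower bound}
Xi and Xie \cite{xi} recently showed that the factor $\Vmax/(1-\gamma)$ is unavoidable under completeness for the optimality operator, with $C$ and $|\F|$ constant. They hide slowly evolving states among fast ones. We use their idea in a construction that is complete under \emph{every} policy, and we track all the parameters.

\begin{theorem}\label{thm:lower}
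Let $\gamma\in[\frac12,1)$, $C\ge12$, and let $d,n$ be positive integers. There are classes with $|\F|=2^d$ and $|\G|\le4^d$, distributions $\rho,\mu$, and a family of finite two-action MDPs with rewards in $[0,(1-\gamma)\Vmax]$ such that:
\begin{enumerate}
\item In each MDP, Assumptions~\ref{a:comp}--\ref{a:real} hold with zero error for $\zeta\equiv1$ and $\Pi$ the set of all stationary policies, and every policy has $d\eta^\pi/d\mu\le C$.
\item Every algorithm has, on some member of the family,
\[
\E\big[\max_\pi v^\pi-v^{\pih}\big]\ge c\,\Vmax\min\bigg\{1,\ \frac1{1-\gamma}\sqrt{\frac{Cd}{n}}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} with $\delta=1/n$ matches this up to a factor $O(\ln^{3/2}n)$.

\section{Related Work}
Jiang and Xie \cite{survey} survey batch RL with function approximation. Pessimistic actor-critic methods \cite{xie,atac,acrab,nta} control their critics uniformly over a policy class and pay for its size. Recent work retains a class containing all possible actor iterates \cite{ren}, or studies the actor given an oracle for the critic \cite{li}. The dependence on $\sqrt C$ and on a single horizon factor already appears in \cite{xie}. What is new here is that it holds together with the rate $n^{-1/2}$, against all covered policies, and with no policy complexity term. Liu, Snyder and Wei \cite{lsw} approximate only $Q^\star$ and obtain $n^{-1/2}$ for a regularized objective whose optimal policy is covered.

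The use of $\min_f\Lc(w,\pi,f)$ as a lower bound on a policy's value appears in Jiang and Huang \cite{jh}. Primal-dual methods based on such Lagrangians generally assume a class that contains a suitable density ratio \cite{zhan,acrab}, or known linear features \cite{gabbianelli}. We construct the weights from Bellman regressions. Multilevel debiasing is due to \cite{giles,blanchet}, and Asi et al.~\cite{asi} use it to obtain cheap gradients with low bias. Our extraction step is the standard pairing of exponential weights with best responses \cite{fs}. Related games appear in apprenticeship learning \cite{syed} and value-based imitation \cite{moulin,viano}, where expert data play the role of our weights. We claim no novelty for that step alone.

\section{Discussion \& Conclusion}
Under Bellman completeness, matching the best covered policy costs no more, up to logarithms, than finding an optimal policy under full concentrability. Our results are theoretical and have several limits. Coverage is measured by density ratios, as in \cite{liu}. The coefficients of \cite{xie,nta} depend on $\F$ and can be finite when no density ratio exists. Our argument uses nonnegative weights and does not recover them. RWA maintains a distribution over $\F$, whereas soft policy iteration needs only a minimization oracle. RWA also uses a bound on $\eF$ to compare scales. Finally, we do not know whether the factor $\ln n$, or the product of $\ln|\F|$ and $\ln(1/\delta)$, is necessary.

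\appendix
\bigskip
\noindent Appendix~\ref{app:def} collects facts about the Lagrangian, and Appendix~\ref{app:just} gives sufficient conditions for the assumptions. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and its corollaries. Appendix~\ref{app:lower} proves the lower bounds. Throughout, $\Vmax=1$.

\section{Stopped occupancies and the Lagrangian}\label{app:def}
The function $\Lc(w,\pi,f)$ is affine in each argument separately, and $\Lc(w,\star,f)$ is affine in $w$. For $w\ge0$, $f\in\conv\F$ and any $\pi$, the inequality $V_f^\pi\le V_f^\star$ and Assumption~\ref{a:greedy} give, respectively,
\begin{align}
\Lc(w,\pi,f)&\le\Lc(w,\star,f),\label{eq:up}\\
\Lc(w,\pi_f,f)&\ge\Gamma(w)-\eP(1-\gamma+\gamma\E_\mu w).\label{eq:down}
\end{align}

Given a policy $\pic$ and a set $Z\subseteq\{\zeta=1\}$, let $\tau\le\infty$ be the first time $h$ with $(s_h,a_h)\notin Z$. The \emph{stopped occupancy} is
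\[
\nu(\cdot)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[(s_h,a_h)\in\cdot,\ h<\tau].
\]
It is dominated by the restriction of $\eta^{\pic}$ to $Z$. Stopping plays the role of the absorbing state in \cite{liu}.

\begin{lemma}\label{lem:flow}
Let $f\in\conv\F$.
\begin{enumerate}
\item[(a)] $(1-\gamma)\E_\rho V_f^\star+\int(\T^\star f-f)\,d\nu\ge(1-\gamma)v^{\pic}-\eta^{\pic}(Z^c)$.
\item[(b)] If $\pic=\pi$ is stationary and $Z=\{\zeta=1\}$, then $(1-\gamma)(\E_\rho V_f^\pi-v^\pi)\le\int(f-\T^\pi f)\,d\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $\{h<\tau\}$ is determined by the trajectory up to $(s_h,a_h)$. So for bounded $V$,
\[
(1-\gamma)\E_\rho V+\int(r+\gamma PV-f)\,d\nu=\int r\,d\nu+(1-\gamma)\E\sum_{h\le\tau}\gamma^h\big(V(s_h)-(\one_Zf)(s_h,a_h)\big).
\]
For (a), take $V=V_f^\star$. Every term of the last sum is nonnegative. The expected return from time $\tau$ onward is at most $1$, so $\int r\,d\nu\ge(1-\gamma)(v^{\pic}-\E\gamma^\tau)$. Finally, $(1-\gamma)\E\gamma^\tau\le\eta^{\pic}(Z^c)$.

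For (b), take $V=V_f^\pi$. The event $\{h\le\tau\}$ is determined before $a_h$ is drawn, so every term of the last sum has mean zero. Rewards are nonnegative, so $\int r\,d\nu\le(1-\gamma)v^\pi$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\pic\in\Pi^{all}(C,\ez)$ and $\lambda>0$. There is a function $u$ with values in $[0,1/\lambda]$ such that $\E_\mu u\le1$, $\|u\|^2\le C$ and
$\Gamma(u)\ge(1-\gamma)v^{\pic}-\ez-\lambda C/2$.
\end{lemma}
\begin{proof}
Take $Z$ from Definition~\ref{def:cov} and let $u_0=d\nu/d\mu$. Then $\E_\mu u_0\le1$ and $\|u_0\|^2\le C$. Lemma~\ref{lem:flow}(a) gives $\Gamma(u_0)\ge(1-\gamma)v^{\pic}-\ez$. Put $u=\min\{u_0,1/\lambda\}$. Since $|\T^\star f-f|\le2$ and $0\le u_0-u\le\lambda u_0^2/4$, the truncation lowers $\Gamma$ by at most $\lambda C/2$.
\end{proof}

\section{Justification of Assumptions~\ref{a:greedy} and~\ref{a:real}}\label{app:just}
\begin{lemma}\label{lem:soft}
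For $\zeta\equiv1$, $\Pi=\Pi_{\rm soft}$ and any $\eP>0$, there is a map $f\mapsto\pi_f$ satisfying Assumption~\ref{a:greedy}.
\end{lemma}
\begin{proof}
Let $f$ be the mean of a distribution $p$ on $\F$, and draw $f^{(1)},\dots,f^{(K)}$ i.i.d.\ from $p$. Let $\pi^{(k)}\propto\exp(\alpha\sum_{i<k}f^{(i)})$ with $\alpha=\sqrt{8\ln|\A|/K}$, which is admissible for large $K$. The regret bound for exponential weights \cite[Theorem~2.2]{cbl} gives, for all $s$ and $a$,
\[
\sum_{k\le K}\Big(f^{(k)}(s,a)-V^{\pi^{(k)}}_{f^{(k)}}(s)\Big)\le\sqrt{K\ln|\A|/2}.
\]
Take expectations, using that $\pi^{(k)}$ is independent of $f^{(k)}$. The finite mixture $\pi_f=\frac1K\sum_k\E\pi^{(k)}$ then satisfies $V_f^\star-V_f^{\pi_f}\le\sqrt{\ln|\A|/(2K)}$. Choose $K$ large.
\end{proof}

The next lemma obtains a fixed point from a stationary distribution, a device familiar from reductions for internal regret \cite{bm}.

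\begin{lemma}\label{lem:fixed}
Let $\|\cdot\|_\circ$ be a seminorm. Suppose $\min_{g\in\F}\|g-\T^\pi f\|_\circ\le\epsilon$ for all $\pi\in\Pi$ and $f\in\F$. Then for every $\pi\in\conv\Pi$ there is $q\in\conv\F$ with $\|q-\T^\pi q\|_\circ\le\epsilon$.
\end{lemma}
\begin{proof}
Write $\pi=\sum_i\alpha_i\pi_i$, and let $g_i(f)\in\F$ be within $\epsilon$ of $\T^{\pi_i}f$. Consider the Markov chain on the finite set $\F$ that moves from $f$ to $g_i(f)$ with probability $\alpha_i$. Let $p$ be a stationary distribution and $q=\sum_fp(f)f$. By stationarity, $q=\sum_{f,i}p(f)\alpha_ig_i(f)$. Since $\T^\pi f$ is affine in each of $\pi$ and $f$,
\[
q-\T^\pi q=\sum_{f,i}p(f)\alpha_i\big(g_i(f)-\T^{\pi_i}f\big).
\]
Apply the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\G=\F$.
\begin{enumerate}
\item[(a)] If $\min_{g\in\F}\|g-\T^\pi f\|_\infty\le\epsilon_\infty$ for all $\pi\in\Pi$ and $f\in\F$, then Assumptions~\ref{a:comp} and~\ref{a:real} hold with $\eF=\epsilon_\infty^2$ and $\epsilon_R=\epsilon_\infty$.
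\item[(b)] In the setting of Corollary~\ref{cor:liu}, Assumption~\ref{a:real} holds with $\epsilon_R=\sqrt{2C\eF}+2C\epsilon_\mu$. Moreover, every $\pic$ with $\eta^{\pic}(\zeta=0)\le\ez$ lies in $\Pi^{all}(2C,\ez+2C\epsilon_\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:fixed} in the supremum norm and Lemma~\ref{lem:flow}(b).

For (b), let $E=\{\widehat\mu\ge b,\ \mu<b/2\}$. On $E$ we have $\widehat\mu-\mu>b/2$, so $E$ has base measure at most $2\epsilon_\mu/b$. Hence every occupancy gives $E$ mass at most $2C\epsilon_\mu$. On $\{\zeta=1\}\setminus E$, every occupancy has density ratio at most $2U/b=2C$. Taking this set as $Z$ proves the second claim.

For the first claim, take $q$ from Lemma~\ref{lem:fixed} in the norm of $L^2(\mu)$, and take $\nu$ as in Lemma~\ref{lem:flow}(b). Use $q-\T^\pi q\le1$ on $E$ and Cauchy--Schwarz elsewhere. This gives $\int(q-\T^\pi q)\,d\nu\le2C\epsilon_\mu+\sqrt{2C\eF}$.
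\end{proof}

\section{Proofs for RWA Guarantees}\label{app:main}
Write $\Omega(w)=\|1+2w\|^2$. This function is convex, and for $w\ge0$ it satisfies
\begin{equation}\label{eq:omega}
\max\{\|w\|^2,(1+\E_\mu w)^2\}\le\Omega(w)\le2+8\|w\|^2.
\end{equation}
Let $\E_t$ denote expectation given everything before round $t$. We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

\subsection{Proofs for the critic step}
\begin{lemma}\label{lem:critic}
Take $k$ critic steps with weights $w_t$ that have values in $[0,1/\lambda]$ and are determined before round $t$. Let $\Lc_t(f)=\Lc(w_t,\pi_t,f)$ and
$W=\min_{f\in\F}\sum_{t\le k}(\ell_t(f)-5\theta z_t^2)$.
With probability at least $1-2\delta'$, for all $q\in\conv\F$,
\[
\sum_{t\le k}\big(\Lc_t(f_t)-10\theta\Omega(w_t)\big)-\frac{\ln(|\F|/\delta')}\theta
\le W\le
\sum_{t\le k}\big(\Lc_t(q)-\theta\Omega(w_t)\big)+\frac{\ln(|\F|/\delta')}\theta.
\]
\end{lemma}
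\begin{proof}
We have $|\ell_t(f)|\le z_t\le3/\lambda$, so $\theta z_t\le3/400$. Also $\E_t\ell_t(f)=\Lc_t(f)$ and $\E_tz_t^2=\Omega(w_t)$.

If $Y_t$ is determined by the end of round $t$ and $|Y_t|\le2z_t$, then $\E_te^{\theta Y_t}\le\exp(\theta\E_tY_t+4\theta^2\Omega(w_t))$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta''$,
\begin{equation}\label{eq:conc}
\sum_tY_t\le\sum_t\big(\E_tY_t+4\theta\Omega(w_t)\big)+\theta^{-1}\ln(1/\delta'').
\end{equation}
Apply this to $Y_t=\ell_t(f)-5\theta z_t^2$ with $\delta''=\delta'/|\F|$, for each $f\in\F$. This proves the upper bound for all $q\in\F$. It extends to $\conv\F$ because $\Lc_t$ is affine.

For the lower bound, $\ell_t$ is affine, so
$\ln\sum_fp_t(f)e^{-\theta\ell_t(f)}\le-\theta\ell_t(f_t)+\theta^2z_t^2$.
The left sides sum to $\ln\big(|\F|^{-1}\sum_fe^{-\theta\sum_t\ell_t(f)}\big)$. Hence
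\[
W\ge\sum_t\big(\ell_t(f_t)-6\theta z_t^2\big)-\theta^{-1}\ln|\F|.
\]
Now apply \eqref{eq:conc} to $Y_t=-\ell_t(f_t)+6\theta z_t^2$ with $\delta''=\delta'$.
\end{proof}

\subsection{Proofs for the weight ascent step}
We first analyze Algorithm~\ref{alg:w} on an infinite i.i.d.\ stream, and return to the finite block in Lemma~\ref{lem:stage1}. The algorithm decides how many transitions to read before reading them, so the unread transitions remain i.i.d.\ given the past.

\begin{lemma}[Least squares]\label{lem:ls}
Fix $f\in\F$ and $\pi\in\Pi$. The least-squares fit $\widehat g\in\G$ of $y=r+\gamma V_f^\pi(s')$ on $k$ independent transitions satisfies $\E\|\widehat g-\T^\pi f\|^2\le2\eF+c_\G/k$, where $c_\G=64\ln|\G|$.
\end{lemma}
\begin{proof}
This is standard. Let $g^*=\T^\pi f$, $R(g)=\|g-g^*\|^2$ and $X_g=(g(s,a)-y)^2-(g^*(s,a)-y)^2$. All of $g,g^*,y$ lie in $[0,2]$. Thus $|X_g|\le4$, $\E X_g=R(g)$ and $\E X_g^2\le16R(g)$, which gives $\E e^{-X_g/32}\le e^{-R(g)/64}$. By independence and Jensen's inequality,
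\[
\E\max_{g\in\G}\Big(\frac k2R(g)-\sum_{i\le k}X_{g,i}\Big)\le32\ln|\G|.
\]
Since $\widehat g$ minimizes $\sum_iX_{g,i}$, Assumption~\ref{a:comp} gives $\E\sum_iX_{\widehat g,i}\le k\eF$. Combine the two bounds.
\end{proof}

\begin{lemma}[Debiased residuals]\label{lem:mlmc}
With $e_t=\T^{\pi_t}f_t-f_t$,
\[
\|\E_t\widehat e_t-e_t\|^2\le\beta^2:=2\eF+c_\G/T,\qquad
\E_t\|\widehat e_t\|^2\le\sigma^2:=8+32T\eF+12c_\G L.
\]
\end{lemma}
\begin{proof}
Condition on the past and on the sampled pair $(f,\pi)$. Define $g_0,\dots,g_L$ from the next $2^L$ transitions of the stream, whether or not they are all read. These functions are independent of $J$. Averaging $\widehat e_t+f_t$ over $J$ gives $g_0+\sum_{j=1}^L(g_j-g_{j-1})=g_L$. The average of $\T^\pi f$ over the independent draws of $f$ and $\pi$ is $\T^{\pi_t}f_t$. Therefore $\E_t\widehat e_t-e_t=\E_t[g_L-\T^\pi f]$, and the first bound follows from Jensen's inequality and Lemma~\ref{lem:ls}.

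Lemma~\ref{lem:ls} also gives $\E_t\|g_j-g_{j-1}\|^2\le8\eF+6c_\G2^{-j}$. The middle term of $\widehat e_t$ thus has second moment
\[
\sum_{j=1}^L2^j\,\E_t\|g_j-g_{j-1}\|^2\le16T\eF+6c_\G L.
\]
Finish with $|g_0-f_t|\le2$ and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
\end{proof}

We use the Dubins--Savage inequality \cite{ds}: if $X_t$ are martingale differences with finite conditional variances $\mathrm{Var}_t(X_t)$, then for all $x,y>0$,
\[
\Pr\Big[\exists k:\ \sum_{t\le k}X_t\ge x\sum_{t\le k}\mathrm{Var}_t(X_t)+y\Big]\le\frac1{1+xy}.
\]

\begin{lemma}[Regret of the weights]\label{lem:ogd}
Fix a function $u$ with values in $[0,1/\lambda]$. With probability at least $0.8$,
\[
\sum_{t\le T}\Big(\langle e_t,u-w_t\rangle+\frac\lambda2\|w_t\|^2\Big)\le\lambda T\|u\|^2+\frac{T\beta^2+56\sigma^2}\lambda.
\]
\end{lemma}
\begin{proof}
Let $h_t=\widehat e_t-\lambda w_t$. Clipping does not increase the distance to $u$, so at every pair $(s,a)$,
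\[
(w_{t+1}-u)^2\le(w_t-u)^2-\frac{2h_t(u-w_t)}{\lambda T}+\frac{h_t^2}{(\lambda T)^2}.
\]
Sum over $t$, use $w_1=0$ and the identity $-2w(u-w)=w^2-u^2+(u-w)^2$, and integrate over $\mu$. With $D=\sum_t\|u-w_t\|^2$, this gives
\begin{equation}\label{eq:ogd}
\sum_t\Big(\langle\widehat e_t,u-w_t\rangle+\frac\lambda2\|w_t\|^2\Big)+\frac\lambda2D\le\lambda T\|u\|^2+\frac1{2\lambda T}\sum_t\|h_t\|^2.
\end{equation}
Since $0\le\lambda w_t\le1\le\sigma$, we have $\E\|h_t\|^2\le4\sigma^2$. By Markov's inequality, the last term is at most $20\sigma^2/\lambda$ with probability at least $0.9$.

It remains to replace $\widehat e_t$ by $e_t$. The bias contributes
\[
\sum_t\langle e_t-\E_t\widehat e_t,u-w_t\rangle\le\frac\lambda4D+\frac{T\beta^2}\lambda.
\]
The variables $X_t=\langle\E_t\widehat e_t-\widehat e_t,u-w_t\rangle$ are martingale differences with $\mathrm{Var}_t(X_t)\le\sigma^2\|u-w_t\|^2$. Apply Dubins--Savage with $x=\lambda/(4\sigma^2)$ and $y=36\sigma^2/\lambda$. With probability at least $0.9$,
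\[
\sum_tX_t\le\frac\lambda4D+\frac{36\sigma^2}\lambda.
\]
Add the last two displays to \eqref{eq:ogd}. The terms in $D$ cancel.
\end{proof}

From now on let
\[
\epsilon^2=\frac{L\ln(2|\F||\G|)}T+\frac\iota m+\eF+\eP^2.
\]

\begin{lemma}[Quality of the weights]\label{lem:stage1}
Fix $u$ with values in $[0,1/\lambda]$ and $\E_\mu u\le1$. On a block of at least $10(L+2)T$ transitions, with probability at least $1/2$, Algorithm~\ref{alg:w} returns $\bar w$ with
\[
\Gamma(\bar w)-11\theta\Omega(\bar w)\ge\Gamma(u)-\lambda(1+\|u\|^2)-\eP-c\epsilon^2/\lambda.
\]
\end{lemma}
\begin{proof}
Extend the block to an infinite stream. Each round reads $1+\E2^J\le L+2$ transitions on average, so the block suffices with probability at least $0.9$. Intersect this event with those of Lemma~\ref{lem:ogd} and of Lemma~\ref{lem:critic} with $\delta'=0.1$. The intersection has probability at least $1-0.1-0.2-0.2=1/2$. We work on it.

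By \eqref{eq:up}, $\Lc(\bar w,\star,q)\ge\frac1T\sum_t\Lc_t(q)$ for every $q\in\conv\F$. Chaining the two inequalities of Lemma~\ref{lem:critic} therefore gives
\[
\Gamma(\bar w)\ge\frac1T\sum_t\big(\Lc_t(f_t)-9\theta\Omega(w_t)\big)-\frac{2\ln(10|\F|)}{\theta T}.
\]
By convexity $\Omega(\bar w)\le\frac1T\sum_t\Omega(w_t)$, and by \eqref{eq:omega}, $20\theta\Omega(w_t)\le\lambda+\frac\lambda2\|w_t\|^2$. Hence
\[
\Gamma(\bar w)-11\theta\Omega(\bar w)\ge\frac1T\sum_t\Big(\Lc_t(f_t)-\frac\lambda2\|w_t\|^2\Big)-\lambda-\frac{c\epsilon^2}\lambda.
\]
Now $\Lc_t(f_t)=\Lc(u,\pi_t,f_t)-\langle e_t,u-w_t\rangle$, and $\Lc(u,\pi_t,f_t)\ge\Gamma(u)-\eP$ by \eqref{eq:down}. Apply Lemma~\ref{lem:ogd} and note that $\beta^2+56\sigma^2/T\le c\epsilon^2$.
\end{proof}

\subsection{Proofs for the policy extraction step}
\begin{lemma}\label{lem:stage2}
With probability at least $1-\delta/2$, every run of Algorithm~\ref{alg:pi} within RWA satisfies
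\[
\Gamma(w)-11\theta\Omega(w)-c\epsilon^2/\lambda\ \le\ S\ \le\ (1-\gamma)v^{\bar\pi}+\epsilon_R,
\]
where $(\lambda,w)$ is the input of the run and $(\bar\pi,S)$ is its output.
\end{lemma}
\begin{proof}
Condition on the outputs of Algorithm~\ref{alg:w}, which are independent of the last $m$ transitions. Apply Lemma~\ref{lem:critic} to each of the $B(L+1)$ runs with $\delta'=\delta/(4B(L+1))$, so that $\ln(|\F|/\delta')=\iota$. Note that $S=W/m-(\iota/m+\eF)/\theta$.

Within a run the weight is fixed, so $\frac1m\sum_t\Lc_t(q)=\Lc(w,\bar\pi,q)$. The upper bound of Lemma~\ref{lem:critic} holds for all $q\in\conv\F$ at once. We may therefore use the $q$ that Assumption~\ref{a:real} provides for the random policy $\bar\pi\in\conv\Pi$:
\[
S\le\Lc(w,\bar\pi,q)-\theta\Omega(w)-\frac{\eF}\theta
\le(1-\gamma)v^{\bar\pi}+\epsilon_R+\|w\|\sqrt{\eF}-\theta\Omega(w)-\frac{\eF}\theta.
\]
The last three terms have a nonpositive sum by \eqref{eq:omega}.

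For the other direction, \eqref{eq:down} and \eqref{eq:omega} give
\[
\Lc_t(f_t)\ge\Gamma(w)-\eP\sqrt{\Omega(w)}\ge\Gamma(w)-\theta\Omega(w)-\eP^2/\theta.
\]
The lower bound of Lemma~\ref{lem:critic} then yields $S\ge\Gamma(w)-11\theta\Omega(w)-(2\iota/m+\eF+\eP^2)/\theta$.
\end{proof}

\subsection{Proof of main theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If RWA finds no admissible $L$, then $n\le cB$. In that case $\epsilon_n$ is bounded below by a constant and the claim is trivial. Otherwise $L\le\log_2n$, and maximality of $L$ gives $T\ge\lfloor m/B\rfloor/(20(L+3))$. It follows that
\[
\epsilon\le c\,(\epsilon_n+\sqrt{\eF}+\eP).
\]

Fix $C$, $\ez$ and $\pic\in\Pi^{all}(C,\ez)$. We may assume $\sqrt C\epsilon<1$, since otherwise the claim is again trivial. Then $1>\epsilon/\sqrt C>\epsilon^2\ge1/(2T)$. So the grid contains a scale $\lambda$ with $\epsilon/\sqrt C\le\lambda\le2\epsilon/\sqrt C$. Take $u$ from Lemma~\ref{lem:witness} for this $\lambda$.

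The $B$ runs of Algorithm~\ref{alg:w} at this scale are independent. With probability at least $1-2^{-B}\ge1-\delta/2$, one of them satisfies the conclusion of Lemma~\ref{lem:stage1}. On the event of Lemma~\ref{lem:stage2}, its score is at least
\[
\Gamma(u)-\lambda(1+C)-\eP-c\epsilon^2/\lambda\ \ge\ (1-\gamma)v^{\pic}-\ez-c\sqrt C\epsilon.
\]
The score of $\pih$ is no smaller, and it is at most $(1-\gamma)v^{\pih}+\epsilon_R$. This proves the bound for the fixed triple $(C,\ez,\pic)$ with probability at least $1-\delta$.

Each such statement has the form $\Pr[v^{\pih}\ge x]\ge1-\delta$ for a deterministic number $x$, and $\pih$ does not depend on the triple. By continuity of probability, the statement also holds at the supremum of these numbers. This gives the bound for all triples at once.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:soft}--\ref{cor:lowrank}]
For Corollary~\ref{cor:soft}, use the exact greedy map, or the map of Lemma~\ref{lem:soft} with $\eP=\epsilon_n$. Then apply Lemma~\ref{lem:real}(a) and Theorem~\ref{thm:main}. Corollary~\ref{cor:liu} follows from Lemma~\ref{lem:real}(b) and Theorem~\ref{thm:main}.

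For Corollary~\ref{cor:lowrank}, fix $\phi\in\Phi$. The $[0,1]$-valued functions that are linear in $\phi$ lie in the unit ball of a space of dimension at most $d$ under the supremum norm. They therefore contain a $1/n$-net of size at most $(1+2n)^d$. Let $\F$ be the union of these nets over $\Phi$. For every $\pi$ and every $f\in\F$, the function $\T^\pi f$ is $[0,1]$-valued and linear in the true features. So Corollary~\ref{cor:soft} applies with $\epsilon_\infty=1/n$.
\end{proof}

\section{Proofs for Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $N=2n$ and $\A=\{1,2,3\}$. The states are $[N]=\{1,\dots,N\}$, two states $s_+,s_-$, and an absorbing state $s_{\rm end}$ with zero reward. Let $\rho$ be uniform on $[N]$. An instance is indexed by $\chi\in\{1,2\}^N$ and $j\in\{1,2\}$.
\begin{itemize}
\item At $x\in[N]$ the reward is zero. Action $\chi_x$ leads to $s_+$, and the other actions lead to $s_-$.
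\item At $s_\pm$, action $j$ pays $1$ and action $3-j$ pays $0$. Action $3$ pays $1$ at $s_+$ and $0$ at $s_-$. All actions lead to $s_{\rm end}$.
\end{itemize}
Let $\mu$ spread mass $1/3$ uniformly over each of $[N]\times\{1,2\}$, $\{s_+,s_-\}\times\{3\}$ and $\{(s_{\rm end},3)\}$. The policy that plays $\chi_x$ and then always $3$ has the optimal value $\gamma$ and density ratio at most $6$.

For $i\in\{1,2\}$ and $y\in\{0,\gamma\}$, let $f_{i,y}$ equal $y$ on $[N]\times\A$. Elsewhere let it equal the reward function of the instances with $j=i$. Let $\F$ consist of these four functions, and let $\Pi=\{\pi_1,\pi_2\}$, where $\pi_i$ always plays $i$. Then $\pi_i$ is greedy for $f_{i,y}$, and $\T^{\pi_{i'}}f_{i,y}=f_{j,\gamma\one\{i=i'\}}\in\F$.

Draw $\chi$ and $j$ uniformly. The data miss at least half the states of $[N]$. Given the data, $j$ and the values $\chi_x$ at the missed states are independent and uniform. From a missed state, the learned policy thus reaches $s_-$ with probability at least $1/2$, and there it earns at most $1/2$ on average. Its expected loss is at least $\gamma/8$.
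\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\alpha=1-\gamma,\qquad \Delta=\min\Big\{\frac14,\ \frac1\alpha\sqrt{\frac{Cd}{512n}}\Big\},\qquad \kappa=\frac{\gamma\Delta}{1+\gamma},\qquad N=8n^2.
\]

\emph{The instances.} There are absorbing states $\top,\bot,\circ$ with rewards $\alpha,0,\alpha/2$, and hence values $1,0,1/2$. For each $k\in[d]$ there are an initial state $o_k$, an absorbing state $y_k$, and a set of states $X_k=\{k\}\times[N]\times\{0,1\}$. Let $\rho$ be uniform on the $o_k$, and let $\A=\{0,1\}$. An instance is indexed by signs $\omega\in\{\pm1\}^d$ and bits $\chi\in\{0,1\}^{d\times N}$. Call $(k,i,j)$ \emph{slow} if $j=\chi_{k,i}$ and \emph{fast} otherwise. Actions matter only at the $o_k$.
\begin{itemize}
\item At $o_k$ the reward is zero. Action $0$ leads to $\circ$, and action $1$ leads to a uniformly random slow state of $X_k$.
\item A slow state of $X_k$ pays $\alpha/2$. It stays in place with probability $\gamma$, and moves to $\top$ or $\bot$ with probabilities $\alpha/2\pm\alpha\omega_k\Delta$.
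\item A fast state of $X_k$ pays $\alpha/2$. It moves to $y_k$ with probability $1/2$, and to $\top$ or $\bot$ with probabilities $1/4\pm\alpha\omega_k\Delta$.
\item The state $y_k$ pays $\alpha(1/2+2\gamma\omega_k\kappa)$.
\end{itemize}

\emph{Coverage.} Let $\mu$ spread mass $4/C$ uniformly over $\bigcup_kX_k\times\A$, mass $2/C$ uniformly over the pairs $(o_k,a)$, and the rest uniformly over $\{\top,\bot,\circ\}\times\A$. A single pair of these three kinds has mass $1/(CdN)$, $1/(Cd)$ and at least $1/C$, respectively. Under any policy its occupancy is at most $1/(dN)$, $1/d$ and $1$. The states $y_k$ are unreachable. So all density ratios are at most $C$.

\emph{The classes.} For $\xi\in\{\pm1\}^d$, let $f_\xi$ equal $1,0,1/2$ at $\top,\bot,\circ$. Let it equal $1/2+\xi_k\kappa$ on $X_k$ and $1/2+2\gamma\xi_k\kappa$ at $y_k$. Put $f_\xi(o_k,a)=\gamma(1/2+a\xi_k\kappa)$, and let $\F=\{f_\xi\}$. From either a slow or a fast state of $X_k$, the expected value of $f_\xi$ at the next state is
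\[
\tfrac12+\gamma\xi_k\kappa+\alpha\omega_k\Delta.
\]
No transition enters any $o_k$. Hence $\T^\pi f_\xi$ depends only on $(\xi,\omega)$, and not on $\pi$ or $\chi$. Let $\G$ consist of these at most $4^d$ functions. Since $\gamma^2\kappa+\gamma\alpha\Delta=\kappa$, we have $\T^\pi f_\omega=f_\omega$, so $f_\omega$ is the action-value function of every policy. With the exact greedy map, all three assumptions hold with zero error.

\emph{Information in the data.} Draw $\chi$ uniformly. Let $\mathbb P_\omega$ be the resulting law of the dataset, and $\bar P_\omega$ the law of one transition. Generating a transition consults at most one bit $\chi_{k,i}$, with $i$ uniform on $[N]$ and independent of $\chi$. Couple the dataset with one that uses a fresh $\chi$ for each transition. The two can be made to agree unless an index repeats, so
\[
\mathrm{TV}(\mathbb P_\omega,\bar P_\omega^{\otimes n})\le n^2/N=1/8.
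\]

Let $\omega$ and $\omega'$ differ only in coordinate $k$. Since $\mu$ puts no mass on $y_k$, the laws $\bar P_\omega$ and $\bar P_{\omega'}$ differ only on transitions from $X_k$, which have total probability $4/(Cd)$. Given a starting pair in $X_k$, only the probabilities of $\top$ and $\bot$ change. They equal $1/8+\alpha/4\pm\alpha\omega_k\Delta$, and both are at least $1/8$. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\[
\mathrm{KL}\big(\bar P_\omega^{\otimes n}\,\|\,\bar P_{\omega'}^{\otimes n}\big)\le n\cdot\frac4{Cd}\cdot64\alpha^2\Delta^2\le\frac12.
\]
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2+2/8=3/4$.

Now draw $\omega$ uniformly. The optimal action at $o_k$ determines $\omega_k$. So for each $k$, any learned policy takes the wrong action at $o_k$ with probability at least $(1-3/4)/2=1/8$. A wrong action costs $\gamma\kappa\ge\Delta/6$. The expected loss, averaged over the family, is therefore at least $\Delta/48$.
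\end{proof}

\end{document}
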